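# A SHORT PROOF OF THE BERRY–ESSEEN BOUND FOR A WAVELET REGRESSION ESTIMATOR WITH ANA ERRORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the fixed design model $Y_{ni}=g(t_{ni})+\varepsilon_i$, let the errors be centered and asymptotically negatively associated (ANA), with bounded moments of order $2+\delta$ and a spectral density bounded away from zero and infinity. For a nearly uniform partition and a compactly supported Lipschitz scaling function, Tang, Wang, Wu and Zhang (2020) gave a Berry–Esseen bound for the wavelet estimator of $g$. We prove their theorem in full by a short application of Stein's method. The only result quoted in the proof is the standard estimate for the solution of Stein's equation. The argument also gives a sharper bound, which does not require summable mixing coefficients.

**Mathematics Subject Classification.** 62E20, 62G05, 60F05.

*Keywords and phrases:* Berry–Esseen bound, wavelet estimator, asymptotic negative association, Stein's method.

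## 1. Introduction

A Berry–Esseen bound measures how far the distribution function of a standardized statistic is from the normal one. Such bounds are available for regression estimators under several kinds of dependence. For instance, Yang [16] treated weighted estimators with negatively associated errors; Li *et al.* [10] treated wavelet estimators with linear process errors generated by $\varphi$-mixing variables; Ding and Li [6] considered the corresponding $\rho$-mixing problem.

The model in this paper is

$$Y_{ni}=g(t_{ni})+\varepsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$

with an unknown function $g$ on $[0,1]$, deterministic points $t_{ni}$ and random errors $\varepsilon_i$. Let $0=s_0<\dots<s_n=1$ and $t_{ni}\in A_i=[s_{i-1},s_i)$. The estimator of Antoniadis *et al.* [1] is

$$\hat g_n(t)=\sum_{i=1}^nY_{ni}\int_{A_i}E_m(t,s)\,ds,\tag{1.2}$$

where $m=m(n)$ is a positive integer and

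$$E_m(t,s)=2^mE_0(2^mt,2^ms),\qquad E_0(x,y)=\sum_{j\in\mathbb Z}\varphi(x-j)\varphi(y-j).$$

Here $\varphi$ is a scaling function, so its integer translates are orthonormal.

The dependence condition on the errors is due to Zhang and Wang [18].

**Definition 1.1.** For $r\ge1$, let $\rho^-(r)$ be the least nonnegative number such that

$$\operatorname{Cov}(F,G)\le\rho^-(r)\sqrt{\operatorname{Var}F\,\operatorname{Var}G}\tag{1.3}$$

whenever $F$ and $G$ are square integrable, coordinatewise nondecreasing functions of $(\varepsilon_i)_{i\in I}$ and $(\varepsilon_j)_{j\in J}$ respectively, with $\operatorname{dist}(I,J)\ge r$. The sequence $\{\varepsilon_i\}$ is *asymptotically negatively associated* (ANA) if $\rho^-(r)\to0$.

This class contains the negatively associated (NA) sequences of Joag-Dev and Proschan [9] and the $\rho^*$-mixing sequences studied by Bradley [3]. For ANA variables, Zhang and Wang [18] proved Rosenthal inequalities; Zhang [17] proved covariance and characteristic function inequalities; Wang and Zhang [14] obtained a Berry–Esseen theorem for partial sums. Tang *et al.* [13] gave the Berry–Esseen bound for (1.2). Their proof, the only earlier one known to us, removes small blocks and compares the remaining large blocks with independent copies.

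We give a direct proof. The indices are cut into runs of equal length, and the runs are assigned cyclically to classes, so that nothing is removed. Since (1.3) allows interlaced index sets, each class is almost independent of the union of the classes not adjacent to it. One use of the mean value theorem then gives Stein's identity with the required error.

Several ideas are borrowed. The method is Stein's [12], and the expansion over two nested neighborhoods follows Barbour *et al.* [2]. The closest argument is that of Wiroonsri [15], building on Goldstein and Wiroonsri [7]. For bounded NA variables, it applies a covariance inequality within Stein's method, once to a summand and once to its truncated square. Our Lemma 3.2 is a variant of the inequalities in [4, 17], proved by Newman's device [11] of adding a linear function to obtain monotonicity. Lemma 3.3 adapts the classical halving argument for moments, as in Ibragimov [8]. What we add is the combination of these tools with cyclic classes and with truncation at the smoothing scale.

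Section 2 states the assumptions and results. Section 3 proves the results from three elementary lemmas, which are established in Appendix A.

## 2. Main results

The letters $C,c$ denote positive constants that may change from line to line. They, and the constants implied by $O(\cdot)$, do not depend on $n,m,p,q$ or $t$. We write $\|X\|_2=(EX^2)^{1/2}$ and $x^\pm=\max(\pm x,0)$. The cardinality of $I$ is $|I|$, and $\Phi$ is the standard normal distribution function. Put

$$u(r)=\sup_{k\ge1}\sum_{j:|j-k|\ge r}\big(\operatorname{Cov}(\varepsilon_j,\varepsilon_k)\big)^-,\qquad v(r)=\sum_{j\ge r}\rho^-(j).$$

The assumptions of [13] are the following.

**(A1)** (i) $\{\varepsilon_i\}$ is ANA, $E\varepsilon_i=0$, and $\sup_iE|\varepsilon_i|^{2+\delta}<\infty$ for some $\delta>0$; (ii) $u(r)\to0$ and $v(r)\to0$.

**(A2)** $\{\varepsilon_i\}$ has a spectral density lying between two positive constants.

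**(A3)** (i) $\varphi$ is regular of an order greater than the number $\nu$ in (A4), in the sense of [13, Definition 1.6]; (ii) $\varphi$ is Lipschitz and compactly supported, and its Fourier transform satisfies $|\hat\varphi(\xi)-1|=O(|\xi|)$ as $\xi\to0$.

**(A4)** $g$ is Lipschitz and belongs to the Sobolev space $H^\nu$ for some $\nu>3/2$.

**(A5)** $\max_i|s_i-s_{i-1}-1/n|=o(1/n)$.

**(A6)** The integers $p=p(n)$ and $q=q(n)$ tend to infinity, $p+q\le n$, $q/p\to0$, and

$$\zeta_{1n}=\frac qp2^m\to0,\qquad\zeta_{2n}=\frac pn2^m\to0.$$

**Remark 2.1.** Conditions (A3)(i) and (A4) are listed only to reproduce the original statement. They are not used, since the estimator is centered at its mean.

Let $\sigma_n^2(t)=\operatorname{Var}\hat g_n(t)$. Whenever it is positive, define

$$S_n(t)=\frac{\hat g_n(t)-E\hat g_n(t)}{\sigma_n(t)},\qquad\Delta_n(t)=\sup_z|P(S_n(t)\le z)-\Phi(z)|.$$

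Lemma 3.1 shows that $\sigma_n(t)>0$ as soon as $n/2^m$ is large enough.

**Theorem 2.2** (Tang *et al.* [13, Theorem 2.2]). *Under (A1)–(A6), for every $t\in[0,1]$,*

$$\Delta_n(t)\le C\Big[\zeta_{1n}^{\frac{2+\delta}{6+2\delta}}+\zeta_{2n}^{\frac{2+\delta}{6+2\delta}}+\zeta_{2n}^{\frac\delta2}+(u(q)+v(q))^{\frac13}\Big].$$

We deduce it from a bound in which $p$ does not appear.

**Theorem 2.3.** *Assume (A1)(i), (A2), (A3)(ii) and (A5). Let $\beta=1/4$ if $\delta\ge1$, and fix any $0<\beta<\delta/(2+2\delta)$ if $\delta<1$. Then, for every integer $q\ge1$ and every $t\in[0,1]$,*

$$\Delta_n(t)\le C\Big[\Big(\frac{q2^m}{n}\Big)^\beta+u(q)+\rho^-(q)^{1/3}\Big].$$

**Remark 2.4.** Theorem 2.3 involves the single coefficient $\rho^-(q)$ in place of the tail sum $v(q)$, and $u(q)$ enters to the first power. If, in addition, $\delta\ge1$ and $u(r)+\rho^-(r)$ decays exponentially, taking $q$ to be a large multiple of $\log n$ gives $\Delta_n(t)=O((2^mn^{-1}\log n)^{1/4})$.

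**Remark 2.5.** The proof in [13] uses the Rosenthal inequality for ANA fields, Zhang's covariance and characteristic function inequalities, a Berry–Esseen bound for independent blocks, and Esseen's smoothing inequality. It also needs separate estimates for the small blocks, the remainder block and the variance of the independent sum. None of these is needed below. Moreover, Lemma A.5 of [13] is stated for coefficients of one sign, whereas wavelet weights can take both signs. Our argument allows arbitrary signs.

## 3. Proofs of main results

Write $N=n/2^m$ and $d=\min(\delta,1)$, and for $b>0$ let

$$\psi_b(x)=\min(x^2,|x|^3/b).$$

By (A2) and Parseval's identity, every finite linear combination of the errors satisfies

$$c\sum a_i^2\le E\Big(\sum a_i\varepsilon_i\Big)^2\le C\sum a_i^2.\tag{3.1}$$

The first three lemmas hold under the assumptions of Theorem 2.3 and are proved in Appendix A. The fourth is the standard estimate for Stein's equation.

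**Lemma 3.1.** *There is a constant $N_0$ such that, for $N\ge N_0$ and $t\in[0,1]$, we have $\sigma_n(t)>0$ and*

$$S_n(t)=N^{-1/2}\sum_{i\in D}c_i\varepsilon_i,$$

*where $D$ consists of at most $CN$ consecutive integers and the deterministic coefficients satisfy $|c_i|\le C$.*

**Lemma 3.2.** *Let $I,J$ be finite sets with $\operatorname{dist}(I,J)\ge q$. Let $F$ and $G$ be functions of $(\varepsilon_i)_{i\in I}$ and $(\varepsilon_j)_{j\in J}$ respectively, both $a$-Lipschitz in each coordinate. Then*

$$|\operatorname{Cov}(F,G)|\le a^2|I|\,u(q)+C\rho^-(q)\big(\|F\|_2+a|I|^{1/2}\big)\big(\|G\|_2+a|J|^{1/2}\big).$$

**Lemma 3.3.** *Fix $A>0$ and $0<\gamma<1/2$. There is a constant $C$ such that, for all $b>0$, $k\ge1$, $|I|\le k$ and $|c_i|\le A$,*

$$E\psi_b\Big(\sum_{i\in I}c_i\varepsilon_i\Big)\le C\Big(\frac{k^{3/2}}b+\frac{k^{1+\gamma}}{b^d}\Big).$$

**Lemma 3.4** (Chen *et al.* [5, Lemma 2.4]). *If $h:\mathbb R\to[0,1]$ is $L$-Lipschitz, the equation*

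$$f'(x)-xf(x)=h(x)-\int h\,d\Phi$$

*has a solution $f$ such that $|f'|\le2$ and $f'$ is $2L$-Lipschitz.*

**Proof of Theorem 2.3.** Put $S=S_n(t)$ and

$$\eta=(q/N)^\beta+u(q)+\rho^-(q)^{1/3}.$$

Since $\Delta_n(t)\le1$, we may assume that $\eta\le\min(1/2,N_0^{-1/4})$. As $\beta\le1/4$,

$$N\eta^4\ge q\,\eta^{4-1/\beta}\ge q.\tag{3.2}$$

In particular $N\ge N_0$, so Lemma 3.1 applies.

*Step 1: cyclic classes.* Let $K=\lfloor\eta^{-4}\rfloor$. For $l\in\mathbb Z/K\mathbb Z$, define

$$I_l=\{i\in D:\lfloor i/q\rfloor\equiv l\pmod K\},\qquad B_l=N^{-1/2}\sum_{i\in I_l}c_i\varepsilon_i.$$

Then $S=\sum_lB_l$, and $|I_l|\le|D|/K+q\le CN\eta^4$ by (3.2). Two classes whose labels are neither equal nor adjacent modulo $K$ are at distance greater than $q$. Set

$$Y_l=B_{l-1}+B_l+B_{l+1},\qquad Z_l=B_{l-2}+Y_l+B_{l+2}.$$

We claim that each $X\in\{B_l,Y_l,Z_l\}$ satisfies

$$\|X\|_2\le C\eta^2,\qquad E\psi_\eta(X)\le C\eta^5.\tag{3.3}$$

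The first bound follows from (3.1). For the second, fix $\gamma\in(0,d/2)$ with

$$(1/\beta-4)(d/2-\gamma)\ge1-d.$$

This is possible because both sides vanish when $\delta\ge1$, and the inequality is strict at $\gamma=0$ when $\delta<1$. Apply Lemma 3.3 with $b=\eta\sqrt N$ and $k=CN\eta^4$, and then use $N\eta^4\ge\eta^{4-1/\beta}$. This gives

$$E\psi_\eta(X)=N^{-1}E\psi_b(\sqrt NX)\le C\big[\eta^5+\eta^{4+d}(N\eta^4)^{\gamma-d/2}\big]\le C\eta^5.$$

*Step 2: Stein's identity.* We show that

$$E[Sf(S)]=Ef'(S)+O(\eta)\tag{3.4}$$

uniformly over all $f$ such that $|f'|\le2$ and $f'$ is $(2/\eta)$-Lipschitz. Since $ES=0$, we may take $f(0)=0$. Let

$$\tau(x)=\max(-\eta,\min(x,\eta)),\qquad V_l=\tau(B_l)\tau(Y_l).$$

Fix $l$, drop it from the notation, and put $R=\max(|B|,|Y|,|Z|)$. By the mean value theorem, there is a point $\xi$ between $S-Y$ and $S$ for which

$$|Bf(S)-Bf(S-Y)-Vf'(S-Z)|=|BYf'(\xi)-Vf'(S-Z)|\le4\psi_\eta(R).\tag{3.5}$$

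Indeed, if $R\le\eta$, then $V=BY$ and $|\xi-(S-Z)|\le2R$, which gives the bound $4R^3/\eta$. If $R>\eta$, each of the two products is at most $2R^2$ in absolute value. By (3.3), $E\psi_\eta(R)\le C\eta^5$.

Now apply Lemma 3.2 to the two pairs

$$(F,G)=\big(B,\ f(S-Y)\big)\qquad\text{and}\qquad(F,G)=\big(V/\eta,\ \eta f'(S-Z)\big).$$

In both cases $F$ and $G$ depend on index sets at distance greater than $q$, with $|I|\le CN\eta^4$ and $|J|\le CN$. They are $CN^{-1/2}$-Lipschitz in each error; for $V/\eta$ this holds because $\tau$ is $1$-Lipschitz and $|\tau|\le\eta$. Also $\|F\|_2\le\|B\|_2\le C\eta^2$, and $\|G\|_2\le C$. Hence

$$|\operatorname{Cov}(F,G)|\le C\big[\eta^4u(q)+\eta^2\rho^-(q)\big]\le C\eta^5.$$

Since $EB=0$, these two covariance bounds and (3.5) yield

$$E[Bf(S)]=EV\cdot Ef'(S-Z)+O(\eta^5)=EV\cdot Ef'(S)+O(\eta^5).$$

The second equality uses $|EV|\le\|B\|_2\|Y\|_2\le C\eta^4$ and $E|f'(S)-f'(S-Z)|\le2\|Z\|_2/\eta\le C\eta$. Summing over the $K\le\eta^{-4}$ classes, we obtain

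$$E[Sf(S)]=\lambda\,Ef'(S)+O(\eta),\qquad\lambda=\sum_lEV_l.$$

The number $\lambda$ does not depend on $f$. The admissible choice $f(x)=x$ gives $\lambda=ES^2+O(\eta)=1+O(\eta)$, and (3.4) follows.

*Step 3: distribution functions.* Let $h_z$ equal $1$ on $(-\infty,z]$, equal $0$ on $[z+\eta,\infty)$, and be linear in between. Lemma 3.4 and (3.4) give $|Eh_z(S)-\int h_z\,d\Phi|\le C\eta$ for all $z$. Therefore

$$\Phi(z-\eta)-C\eta\le Eh_{z-\eta}(S)\le P(S\le z)\le Eh_z(S)\le\Phi(z+\eta)+C\eta.$$

Since $\Phi$ is Lipschitz, $\Delta_n(t)\le C\eta$. □

**Proof of Theorem 2.2.** We may assume that $\zeta_{1n}$, $\zeta_{2n}$ and $u(q)$ are at most $1$, as the claim is otherwise trivial. Then

$$u(q)+\rho^-(q)^{1/3}\le2(u(q)+v(q))^{1/3}.$$

Put $\alpha=(2+\delta)/(6+2\delta)<1/2$, and note that $q2^m/n\le\zeta_{1n}\zeta_{2n}$. If $\delta\ge1$, then

$$(q2^m/n)^{1/4}\le\max(\zeta_{1n},\zeta_{2n})^{1/2}\le\zeta_{1n}^\alpha+\zeta_{2n}^\alpha.$$

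If $\delta<1$, define $\beta$ by $1/\beta=1/\alpha+2/\delta$. Then $\beta<\delta/(2+2\delta)$ and

$$(q2^m/n)^\beta\le(\zeta_{1n}^\alpha)^{\beta/\alpha}(\zeta_{2n}^{\delta/2})^{2\beta/\delta}\le\max(\zeta_{1n}^\alpha,\zeta_{2n}^{\delta/2}).$$

In either case Theorem 2.3 gives the result. □

## Appendix A.

**Proof of Lemma 3.1.** The function $Q(x)=\sum_j\varphi(x-j)$ is continuous and $1$-periodic. By (A3)(ii) and orthonormality,

$$\int_0^1Q=\int_{\mathbb R}\varphi=1,\qquad\int_0^1Q^2=\int_{\mathbb R}\varphi Q=1,$$

so $Q\equiv1$. At each $x$ only a bounded number of the terms $\varphi(x-j)$ are nonzero. Hence $E_0(x,x)\ge c$ by the Cauchy–Schwarz inequality. By (A3)(ii), $E_0(x,y)$ is bounded, is Lipschitz in $y$ uniformly in $x$, and vanishes for $|x-y|>C$. In particular, there is $\kappa\in(0,1)$ such that $E_0(x,y)\ge\kappa$ whenever $|x-y|\le\kappa$.

Let $w_i=\int_{A_i}E_m(t,s)\,ds$. If $N$ is large, so is $n$, and by (A5) every cell $A_i$ has length between $1/(2n)$ and $2/n$. Thus $|w_i|\le C/N$, and $w_i=0$ outside a set $D$ of at most $CN$ consecutive indices.

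The interval $\{s\in[0,1]:|s-t|\le\kappa2^{-m}\}$ has length at least $\kappa2^{-m}$. It therefore contains at least $\kappa N/2-2$ whole cells, and each of them has $w_i\ge\kappa/(2N)$. By (3.1), $\sigma_n^2(t)\ge c\sum w_i^2\ge c/N$ for large $N$. Take $c_i=\sqrt N\,w_i/\sigma_n(t)$. □

**Proof of Lemma 3.2.** Let $T=a\sum_{i\in I}\varepsilon_i$ and $U=a\sum_{j\in J}\varepsilon_j$. The functions $T\pm F$ and $U\pm G$ are coordinatewise nondecreasing, and

$$\operatorname{Cov}(F,G)=-\operatorname{Cov}(T,U)+\tfrac12\operatorname{Cov}(T+F,U+G)+\tfrac12\operatorname{Cov}(T-F,U-G).$$

The first term is at most $a^2|I|u(q)$. By (1.3), the other two together are at most

$$\rho^-(q)(\|F\|_2+\|T\|_2)(\|G\|_2+\|U\|_2).$$

Bounding $\|T\|_2$ and $\|U\|_2$ by (3.1) gives the upper bound. Replacing $F$ by $-F$ gives the lower bound. □

**Proof of Lemma 3.3.** Write $\psi=\psi_b$. This function increases with $|x|$ and satisfies $\psi(sx)\le s^3\psi(x)$ for $s\ge1$. Consequently $\psi(x+y)\le8(\psi(x)+\psi(y))$. By scaling and writing $c_i=c_i^+-c_i^-$, we may therefore assume $0\le c_i\le1$.

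Moreover, $\psi(x)=\psi(x^+)+\psi((-x)^+)$. The sequence $\{-\varepsilon_i\}$ satisfies the same hypotheses as $\{\varepsilon_i\}$, since $x\mapsto-F(-x)$ is nondecreasing whenever $F$ is. So it suffices to bound, for real $k>0$,

$$M(k)=\sup\Big\{E\psi\Big(\Big(\sum_{i\in I}c_i\varepsilon_i\Big)^+\Big):|I|\le k,\ 0\le c_i\le1\Big\}.$$

This quantity is finite by (3.1), and it vanishes for $k<1$.

Choose $\theta>0$ with $2(1+\theta)^3<2^{1+\gamma}$, and put $\Lambda=(2+2/\theta)^3$. Then fix an integer $r\ge1$ with

$$2(1+\theta)^3+\Lambda\rho^-(r)\le2^{1+\gamma}.$$

For $x,y,z\ge0$ we have

$$\psi(x+y+z)\le(1+\theta)^3\big(\psi(x)+\psi(y)\big)+\Lambda\Big(\sqrt{\psi(x)\psi(y)}+\psi(z)\Big).\tag{A.1}$$

To check this, assume by symmetry that $x\ge y$. If $y+z\le\theta x$, the first term suffices. Otherwise $x+y+z\le(2+2/\theta)\max(y,z)$, and the second term suffices because $\psi(y)\le\sqrt{\psi(x)\psi(y)}$.

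Let $1\le|I|\le k$. Split $I$, in increasing order, into its first $\lfloor|I|/2\rfloor$ elements, the next $r$ elements (or all that remain), and the rest. Let $X,Z,Y$ be the positive parts of the three corresponding sums, in that order. The two outer sets have at most $k/2$ elements each and are at distance greater than $r$.

Both $\sqrt{\psi(X)}$ and $\sqrt{\psi(Y)}$ are nondecreasing functions of the errors. Using (1.3), the bound $\psi(x)\le|x|^3/b$, and then (3.1), we get

$$E\sqrt{\psi(X)\psi(Y)}\le\rho^-(r)M(k/2)+\frac{E(X^{3/2})\,E(Y^{3/2})}b\le\rho^-(r)M(k/2)+\frac{Ck^{3/2}}b.$$

Since $\psi(x)\le|x|^{2+d}/b^d$ and $r$ is fixed, (A1)(i) gives $E\psi(Z)\le Cb^{-d}$. The positive part of the whole sum is at most $X+Y+Z$, so (A.1) yields

$$M(k)\le2^{1+\gamma}M(k/2)+C\big(k^{3/2}/b+b^{-d}\big).$$

Iterating until the argument falls below $1$, and using $\gamma<1/2$, we conclude that

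$$M(k)\le C\sum_{j\ge0:\,2^j\le k}2^{(1+\gamma)j}\Big(\frac{(k/2^j)^{3/2}}b+\frac1{b^d}\Big)\le C\Big(\frac{k^{3/2}}b+\frac{k^{1+\gamma}}{b^d}\Big).\qquad\square$$
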